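# Prefix Cache Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LLM provider with several workers must choose where to send each request and which prefixes each worker should keep. Eviction on one worker has a logarithmic competitive ratio, but no comparable guarantee has been available once routing is included. We show that the answer depends on whether each worker has room for one spare prompt. Let $m$ workers with $B+\Delta$ tokens of cache each compete against an offline optimum with $B$ tokens each, on prompts of length at most $L$. For fixed $\eta>0$ and $\Delta\ge(1+\eta)L$, the optimal randomized competitive ratio is $\Theta(\log(2+B/\Delta))$, for every $m$. For $\Delta\le(1-\eta)(L-1)$, it is at least polynomial in $\min\{m,B/L\}$. Both results hold for total recomputation and for makespan.

## 1 Introduction

An inference worker can skip the prefill of any prompt prefix that is already in its key-value (KV) cache [1]. Providers run many workers with separate caches, so each routing decision affects what can be reused later. Sending related prompts to one worker saves computation but can overload that worker. Spreading them out stores their common prefix many times. Deployed routers handle this tension with heuristics [2, 3, 4].

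Wu, Silwal, and Zhang [5] formalized joint routing and eviction as an online makespan problem. They proved tight logarithmic bounds for eviction on a single worker and evaluated a learned router experimentally. This leaves open the problem that their model poses: *can an online algorithm compete with the best joint routing and eviction in hindsight?* The difficulty is that a prompt needs all of its tokens on one worker, so $m$ small caches need not behave like one large cache.

Our starting point is the observation behind the inference auctions of Harris et al. [6]. Every depth-first-search (DFS) traversal of the prefix tree preserves prefix sharing, and the choices that remain can serve a second objective. They use those choices to order requests in time. We use them to divide cached tokens among workers. A DFS traversal can be cut anywhere at the price of duplicating one prompt, and we show that this price is essentially the memory that competitive routing requires. We make three contributions.

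**Optimal Routing with One Spare Prompt (Section 3).** If $\Delta\ge(1+\eta)L$, our algorithm incurs $O(\eta^{-2}\log(2+B/\Delta))$ times the optimal number of misses. For fixed $\eta$ this is the best possible ratio. The algorithm routes each request on arrival and never transfers KV entries between workers.

**Load Balancing (Section 4).** Random exchanges between workers give the same ratio for makespan, including decoding work.

**Necessity of the Spare Prompt (Section 5).** If $\Delta\le(1-\eta)(L-1)$, every randomized algorithm has ratio $\Omega(\min\{m,(B/L)^{\alpha}\})$ for some $\alpha=\alpha(\eta)>0$. In particular, the single-worker guarantee does not extend to many workers at equal memory, even for two-token prompts.

## 2 DFS Tours and Our Routing Environment

**Notation.** A *token* is a node of the prefix tree, that is, a nonempty string of length at most $L$ over an unrestricted vocabulary. The root is the empty string and occupies no memory. A node counts as its own ancestor and descendant. We write $\mathrm{cl}(S)$ for the set of non-root ancestors of nodes in $S$, and call $S$ *closed* if $\mathrm{cl}(S)=S$. An *update* adds or removes one leaf of a closed set.

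Throughout, $1\le L\le B$ and $\Delta\ge0$ are integers, $M=B+\Delta$, and $\eta\in(0,1]$. For $\Delta\ge1$, let $\lambda=\log(2+B/\Delta)$.

**Definition 2.1 (Routing and Eviction).** Each of $m$ workers has a closed cache of at most $M$ tokens, initially empty. Request $j$ has a prompt $x_j$ and cache-independent work $a_j\in[0,A]$. On arrival it is sent to one worker, which loads the missing tokens of $\mathrm{cl}(x_j)$ and evicts others as needed. Each loaded token is a *miss*. A worker's *load* is its number of misses plus the work $a_j$ of its requests. The *makespan* is the largest load.

After rescaling, these are the costs of [5] for identical workers, with $a_j$ collecting hit and decoding costs. Section 4 treats cached responses.

Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm mk}$ be the least total misses and the least makespan achievable offline with $B$ tokens per worker. An algorithm is $\rho$-competitive if, on every fixed request sequence, its expected cost is at most $\rho$ times the optimum plus a constant independent of the sequence.

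**Plans.** A *configuration* is a tuple of $m$ closed sets, each of size at most $M$. A *plan* chooses, for each request, a configuration in which some worker holds the prompt. It pays one unit whenever a token enters a worker's set.

A plan can be executed lazily: evict whatever it evicts, route to a worker that it says holds the prompt, and load only on demand. Each miss is the first use of a token since the plan last put it on that worker. Hence no worker pays more than planned. Plan costs obey the triangle inequality, so we may bound them through intermediate states that exceed capacity.

**Definition 2.2 (DFS Tour).** A *walk* is a sequence of nodes in which consecutive entries are equal or adjacent. The *tour* of a closed set $P$ is the walk listing the nodes reached by the $2|P|$ steps of a DFS from the root back to the root. An *edit* inserts or deletes one entry of a sequence.

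We keep existing siblings in the same order, so an update changes a tour by two edits.

**Lemma 2.3.**

(a) The closure of a walk with $\ell$ entries has at most $\ell/2+L$ tokens.

(b) Let walks $Z,Z'$ end at the root and differ by $e$ edits. Pad both with infinitely many roots. Then $Z[i]$ and $Z'[i]$ are within distance $3e$ for every $i$. Moreover, $|\mathrm{cl}(Z'[I])\setminus\mathrm{cl}(Z[I])|\le9e^2$ for every interval $I$ of positions.

## 3 Optimal Routing with One Spare Prompt

In this section $(1+\eta)L\le\Delta\le2B$. Any further memory can be left unused. Set
$$b=2(M-L),\qquad k=mB+\lfloor\eta m\Delta/4\rfloor .$$
By Lemma 2.3, any walk with at most $b$ entries fits on one worker. Section 3.1 makes the workers act as one cache of $k$ tokens. Section 3.2 decides what to keep.

### 3.1 Implementing a Pooled Cache

We could cut the tour every $b$ entries, but then one insertion might shift all $m$ cuts. We could let the pieces grow and shrink independently, but that wastes a constant fraction of memory. Our layout lets each piece fill a whole number of workers and pass its remainder to another piece, like a carry in addition.

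**Elastic Chunks.** We use the following rule, familiar from B-trees [7], with a parameter $s$. A list is initially cut into consecutive chunks with lengths in $[2s,4s]$, or forms one chunk if it is shorter than $2s$. Edits are processed one at a time, and an inserted entry joins a neighbor's chunk.

A chunk is *recut* when its length reaches $6s$, or when it falls to $s$ and other chunks exist. In the latter case it is first merged with a neighbor. The result is divided into one or two chunks with lengths in $[2s,4s]$.

Thus every chunk is shorter than $6s$, and longer than $s$ unless it is the only one. A chunk receives at least $s$ edits before it triggers a recut, so $U$ edits cause at most $U/s$ recuts.

To *cap* a nonempty walk, prepend the $L$th, …, first iterated parents of its first entry, and append the first, …, $L$th iterated parents of its last entry. The root is its own parent. Capping adds $2L$ entries and produces a walk from the root to the root.

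**Definition 3.1 (Carry Layout).** Cut the tour of $P$ into $n$ elastic chunks with $s=Jb$, where $J=\lceil18/\eta\rceil$. If there is only one chunk $v$, let $Z_v$ be the tour. Otherwise:

1. Place the chunks at positions $1,\dots,n$, in any order. Divide the positions into consecutive groups of $\lceil B/\Delta\rceil$, and arrange each group as a binary heap.
2. Split each non-root chunk $v$ into a *head*, consisting of its first $r_v\in[1,3b]$ entries, and a *body*. A heap's root is all body.
3. Let $Z_v$ be the capped body of $v$ followed by the capped heads of its children. Choose the $r_v$ bottom-up so that $b$ divides $|Z_v|$ for every non-root $v$.

Cut each $Z_v$ into *blocks* of $b$ entries, the last possibly shorter. Each block gets its own worker, which stores the block's closure. Unused workers store nothing.

**Theorem 3.2.** Suppose a closed *pool* $P$ starts empty, changes by updates, and always has at most $k$ tokens. A deterministic online algorithm maintains a configuration $(H_1,\dots,H_m)$ with $\bigcup_wH_w=P$, at amortized cost $O(\lambda/\eta)$ per update.

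### 3.2 Choosing Evictions

Running randomized marking [8] on the pool would multiply two logarithms. We avoid this by keeping the random evictions out of the carry layout. For most of a phase we freeze the layout and evict a constant factor more than necessary. The extra room lets us store any overflow at constant cost per update. Two lemmas make this work.

**Lemma 3.3 (Closed Evictions).** Let a set $T$ of nodes in a forest start empty and change by insertions and deletions. We can maintain a descendant-closed set $D$ such that $|D|=|T|$ and every node of $D$ has an ancestor in $T$. Each change to $T$ changes $D$ by one node.

**Lemma 3.4 (Overflow).** Let closed sets $R_1,\dots,R_m$ start equal to the current configuration and undergo $U$ updates in total. Suppose that at every request,
$$\sum_w|R_w|\le mM-8\sum_w(|R_w|-M)_+-20mL. \tag{1}$$
Then an online plan holds all of $\bigcup_wR_w$ at every request and finally returns to the initial configuration, at total cost $O(U+mL)$.

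Divide the requests greedily into maximal *phases* whose prompts have a closure of at most $k$ tokens. Let $S_i$ be that closure for phase $i$, and let $S_0=\emptyset$.

> **Algorithm 1: Pooled Marking, phase $i$**
>
> The pool is $S_{i-1}$, with layout $(H_w)$. Set $K_w\leftarrow H_w$ and $c\leftarrow0$. Let $F=\{(w,y):y\in H_w\}$ be the *unmarked copies*. Order them uniformly at random.
>
> **First stage.** For each prompt $x$:
>
> 1. Choose the least $w$ maximizing $|K_w\cap\mathrm{cl}(x)|$. Add $\mathrm{cl}(x)$ to $K_w$, and increase $c$ by the number of tokens added.
> 2. Remove from $F$ all copies $(w,y)$ with $y\in\mathrm{cl}(x)$. Set $z\leftarrow9c+20m\Delta$.
> 3. If $|F|<z$, pass to the second stage, starting with $x$.
> 4. Let $T$ be the first $z$ copies of $F$. Update $D$ by Lemma 3.3 in the disjoint union of the $H_w$.
> 5. Store the sets $R_w=K_w\setminus\{y:(w,y)\in D\}$ by Lemma 3.4, and serve $x$.
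>
> **Second stage.** Return to $(H_w)$. For each remaining prompt, update the pool to the closure of the phase's prompts so far, and serve from its layout.
>
> If the phase ends in the first stage, return to $(H_w)$ and update the pool to $S_i$. Pool updates always perform deletions before insertions.

**Theorem 3.5.** If $\Delta\ge(1+\eta)L$, Algorithm 1 incurs $O(\lambda/\eta^2)\cdot\mathrm{OPT}$ misses in expectation. Conversely, for every $\Delta\ge1$, every randomized algorithm has competitive ratio $\Omega(\lambda)$.

The upper bound holds even against an offline algorithm with one shared cache of $mB$ tokens. For example, with $\Delta=\varepsilon B$ and $L\le\varepsilon B/2$, the optimal ratio is $\Theta(\log(2+1/\varepsilon))$, regardless of $m$ and $B$.

## 4 Load Balancing for Pooled Caches

Algorithm 1 may send most requests to one worker. To balance the load, we run it on $m$ virtual workers, called *roles*, and move the roles among the real workers.

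**Random Exchanges.** Each role counts the work it performs. When its counter is at least $\Lambda=M+A$ after a request, it resets the counter, draws a uniformly random worker, and exchanges places with the role there. The two caches are rebuilt on demand.

**Theorem 4.1.** Random exchanges turn any execution with total load $W$ into one with expected makespan $O(W/m+\Lambda\log(2m))$. Consequently, the optimal competitive ratios for misses and for makespan agree up to a universal constant factor. If $\Delta\ge(1+\eta)L$, Algorithm 1 with random exchanges has expected makespan
$$O(\lambda/\eta^2)\cdot\mathrm{OPT}_{\rm mk}+O((B+A)\log(2m)).$$

**Cached Responses.** In [5], a response is appended to its prompt in the cache, although it is unknown at routing time. Let $L$ bound their combined length. We give Algorithm 1 the prompt, route it, and afterwards give Algorithm 1 the combined string. Temporarily holding a response of length $r$ on the chosen worker adds at most $2r$ to the plan's cost. The offline optimum serves both strings on one worker. The makespan bound therefore persists whenever $a_j$ is at least the response length.

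## 5 Routing without a Spare Prompt

With less than one prompt of spare memory, workers can split very few shared prefixes among themselves. Fitting a working set then resembles exact bin packing, where a small change can force a large rearrangement.

**Theorem 5.1.** For every $\eta\in(0,1]$ there is $\alpha>0$ such that the following holds. If $L\ge2$ divides $B$ and $\Delta\le(1-\eta)(L-1)$, then every randomized algorithm has competitive ratio at least
$$\alpha\cdot\min\{m,(B/L)^\alpha\},$$
both for misses and for makespan. No limit on its computation is assumed.

The proof builds a working set for $\Theta(n)$ workers in which every feasible configuration encodes a word of an error-correcting code. The adversary reveals $\Theta(n)$ bits of a hidden codeword, one at a time. Each revelation costs the offline algorithm $O(B)$. With probability $1/2$ it contradicts the online algorithm's codeword, and moving to any other codeword costs $\Omega(nB)$.

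## 6 Related Work

**Prefix-Aware Serving.** The cache optimality of DFS orders is due to Zheng et al. [1], and Harris et al. [6] optimize welfare over those orders. The closest work to ours is [5], which proves a tight ratio $\Theta(\log(B-L_{\min}))$ on one worker, where $L_{\min}$ is the shortest request length. Preble [2] and DualMap [3] are systems for prefix-aware routing. PrefixPlace [9] gives a $1/2$-approximation for static placement when routing and demand are given. We know of no earlier competitive guarantee for the joint online problem with general cache sizes.

**Paging.** Phases, marking, and our logarithmic lower bound follow Fiat et al. [8] and Young [10]. Dependencies within one cache are studied in [11, 12]. When $\Delta=0$ and all prompts have length $B$, minimizing misses is an $m$-server problem on a tree, for which a recent preprint gives ratio $O(\log^2m)$ [13]. Theorem 5.1 rules out polylogarithmic ratios for general cache sizes.

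**Packing and Partitioning.** Cutting a tour among vehicles goes back to Frederickson, Hecht, and Kim [14]. Sindelar et al. [15] study offline packing with tree-structured sharing. Extra capacity also plays a central role in dynamic balanced partitioning [16]. Our lower bound combines expander codes [17, 18] with the classical technique of encoding constraints in item sizes [19].

## 7 Conclusion

We have located the memory threshold for competitive prefix-aware routing at one prompt per worker. Above it, any number of separate caches achieve the competitive ratio of one shared cache, up to a constant, while balancing load. Below it, the ratio is at least polynomial.

We have not determined the exact polynomial below the threshold, or the behavior when $\Delta=(1+o(1))L$. Our lower bounds use a large vocabulary, and the exponent in Theorem 5.1 is small. Unequal workers and depth-dependent token costs also remain to be studied.

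## A Appendix for Section 2: DFS Tours and Our Routing Environment

*Proof of Lemma 2.3.* (a) Let the first and last entries have depths $d$ and $d'$. Downward steps outnumber upward steps by $d'-d$, so there are at most $(\ell+d'-d)/2$ downward steps. The closure of the first entry has $d$ tokens, and only a downward step can add a token. The total is at most $(\ell+d+d')/2\le\ell/2+L$.

(b) One of $Z'[i],\dots,Z'[i+e]$ survives from $Z$, and its position in $Z$ is within $2e$ of $i$. It is therefore within distance $e$ of $Z'[i]$ and $2e$ of $Z[i]$.

Every entry of $Z'[I]$ occurs in $Z[I]$, except for at most $e$ inserted entries and $2e$ entries near the ends of $I$. By the distance bound, each exception adds at most $3e$ tokens. ∎

## B Appendix for Section 3: Optimal Routing with One Spare Prompt

### B.1 Maintaining the Carry Layout

*Proof of Theorem 3.2.*

**Capacity.** Each block fits on a worker, so it remains to count blocks. Since $\Delta-L\ge\eta\Delta/2$, we have $b\ge2B+\eta\Delta$. Also,
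$$2|P|\le m(2B+\eta\Delta/2)\le3mB.$$
If $n=1$, there are $\lceil2|P|/b\rceil\le m$ blocks.

Otherwise $n\le2|P|/(Jb)$ and $\sum_v|Z_v|\le2|P|+4Ln$. There are at most $1+n\Delta/B$ heaps, each with at most one incomplete block. Using $L\le\Delta$ and $b\ge2B$, the number $N$ of blocks satisfies
$$N-1<\frac{2|P|+4Ln}{b}+\frac{n\Delta}{B}
\le\frac{2|P|}{b}\Big(1+\frac{3\Delta}{JB}\Big)
\le\frac{m(2B+\eta\Delta/2+9\Delta/J)}{b}\le m.$$
Hence $N\le m$. Every token of $P$ appears in the tour, and caps contain only ancestors, so the workers' union is $P$.

**Maintenance.** Let $\ell_v$ be the length of chunk $v$, and define
$$X_v=\ell_v+2L+\sum_{u\text{ child of }v}(X_u+2L).$$
By induction up the heap, the divisibility conditions say exactly that $r_v\equiv X_v\pmod b$ for every non-root $v$. When an edit changes $X_v$, we change $r_v$ by the same amount. If $r_v$ leaves $[1,3b]$, we *reset* it to its representative in $(b,2b]$.

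After a recut, new chunks take the positions of old ones. An additional chunk takes a new last position, and a vacancy is filled by the last chunk. This affects $O(1)$ positions. We reset the head lengths at these positions and at their ancestors.

The $j$th block of $Z_v$ keeps its worker for as long as it exists. New blocks take free workers.

**Cost.** Heaps have height $O(\lambda)$. Each $Z_v$ has $O(J)$ blocks and can be rebuilt at cost $O(Jb)$. There are three kinds of cost.

- *Recuts.* A recut rebuilds $O(\lambda)$ sequences and occurs at most once per $Jb$ edits. This costs $O(\lambda)$ per edit.
- *Other resets.* A reset at $v$ rebuilds the sequences of $v$ and its parent. It follows at least $b$ edits in the heap subtree of $v$ since $r_v$ was last set. Each edit lies in $O(\lambda)$ subtrees, so this costs $O(J\lambda)$ per edit.
- *Sequences that are not rebuilt.* An update changes $O(\lambda)$ of them. Each affected head or body changes by $O(1)$ edits. Its endpoints shift by $O(1)$ tour positions, and hence by $O(1)$ tree distance by Lemma 2.3(b). Moving an endpoint to a neighbor changes its cap by two edits. So $Z_v$ changes by $O(1)$ edits, and Lemma 2.3(b) gives cost $O(1)$ per block. This costs $O(J\lambda)$ per update.

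The total is $O(\lambda/\eta)$ per update. ∎

### B.2 Evictions and Overflow

*Proof of Lemma 3.3.* We maintain a bijection $\phi:D\to T$ in which $\phi(y)$ is an ancestor of $y$.

To delete $q$ from $T$, let $y=\phi^{-1}(q)$, and let $y'$ be the highest ancestor of $y$ in $D$. Remove $y'$ from $D$. If $y'\ne y$, give $y$ the former partner of $y'$.

To insert $p$, repeat the following while $p\in D$: set $p'=\phi(p)$, then $\phi(p)\leftarrow p$, then $p\leftarrow p'$. The current $p$ is always unmatched, so $p'$ is a proper ancestor of $p$ and the loop terminates. Now add to $D$ a deepest descendant of $p$ outside $D$, and match it to $p$.

Both operations keep $D$ descendant-closed. ∎

*Proof of Lemma 3.4.* Worker $w$ stores the closure of the first $b$ entries of the tour of $R_w$. This takes at most $\min\{|R_w|,M\}$ tokens and costs $O(1)$ per update, by Lemma 2.3.

The remaining entries, followed by one extra root, form the *tail*. Its length is at most $2c_w+3L$, where $c_w=(|R_w|-M)_+$. An update changes it by at most two insertions or at most two deletions. Cut the tail into elastic chunks with $s=L$, called *guests*. There are at most $2c_w/L+3$ of them, and each has a closure of at most $4L$ tokens. Each guest is stored on some host worker.

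Define the occupancy of worker $w$ as
$$o_w=\min\{|R_w|,M\}+4L\cdot\#\{\text{guests hosted by }w\}.$$
At a request, (1) gives
$$\sum_wo_w\le\sum_w|R_w|+8\sum_wc_w+12mL\le m(M-8L).$$
So there is always a worker with occupancy at most $M-8L$. At each request, discard the guests that have been recut, and place the new ones, one at a time, on such workers. Then, while some $o_w>M$, move a guest from $w$ to such a worker.

Consider $\Phi=\sum_w(o_w-M+4L)_+$, which is initially at most $4mL$. An update raises it by at most one. A placement does not raise it, and a move lowers it by $4L$. Hence there are at most $m+U/(4L)$ moves.

At most $3m+4U/L$ guests are ever created. Each placement or move costs at most $4L$. Apart from recuts, an update adds $O(1)$ tokens to the guests' closures, because guests are nonempty walks. The total cost is $O(U+mL)$.

Finally, suppose $R_w$ underwent $U_w$ updates. A token of its initial set that worker $w$ no longer holds was either deleted or lies in the tail. There are $O(U_w+L)$ such tokens, which bounds the cost of returning. ∎

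### B.3 The Competitive Ratio

*Proof of Theorem 3.5.* Let $c_i=|S_i\setminus S_{i-1}|$ and $z_i=9c_i+20m\Delta$. The pool, its layout, the sets $K_w$ and $F$, and the stage boundaries depend only on the input.

**Feasibility.** During the first stage, $\bigcup_wK_w$ consists of $S_{i-1}$ and the tokens requested so far in the phase. Step 1 adds only tokens outside this union, so $c\le c_i$ and $z\le z_i$.

The set $F$ is descendant-closed and contains $T$, so $D\subseteq F$. No path assigned to $K_w$ in this phase contains an unmarked copy at $w$. Hence each $R_w$ is closed, and the chosen one contains the current prompt. Each change to $R_w$ is a leaf update if we first delete from $T$, then add the new tokens, and then insert into $T$.

Finally, $\sum_w(|R_w|-M)_+\le c$ and
$$\sum_w|R_w|\le mM+c-z\le mM-8c-20mL,$$
so (1) holds.

**First-stage cost.** Since $F$ shrinks and $z$ grows, a copy leaves $T$ only when it is marked. At each time, $T$ is a uniformly random subset of $F$ of its size. A request that reduces $|F|$ from $u$ to $u-j$ therefore removes at most
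$$z_i\,j/u\le z_i\ln\frac{u}{u-j}$$
copies from $T$ in expectation.

Initially $|F|\le mM$, and $|F|\ge20m\Delta$ after every request served in this stage. The sum telescopes to $O(z_i\lambda)$. Insertions into $T$ exceed deletions by at most $z_i$, and at most $c_i$ new tokens are added. Lemmas 3.3 and 3.4 give expected cost $O(z_i\lambda)$, including the return to $(H_w)$.

**Pool cost.** Suppose the second stage begins. Every token of $S_{i-1}$ not yet requested has an unmarked copy, so fewer than $z_i$ tokens are deleted. At most $c_i+z_i$ are inserted during the rest of the phase.

Suppose instead that a completed phase ends in the first stage. Maximality gives $|S_i|>k-L$, so there are $c_i$ insertions and at most $c_i+L$ deletions.

In both cases Theorem 3.2 bounds the cost by $O(z_i\lambda/\eta)$. Phase 1 enters the second stage immediately and costs $O(|S_1|\lambda/\eta)$, where $|S_1|\le\mathrm{OPT}$.

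**Comparison with the optimum.** For $i\ge2$, the optimum incurs at least $y_i=|S_{i-1}\cup S_i|-mB$ misses during phases $i-1$ and $i$. Thus $\sum_iy_i\le2\,\mathrm{OPT}$. Maximality of phase $i-1$ gives
$$y_i\ge k+1-mB>\eta m\Delta/4
\qquad\text{and}\qquad y_i\ge c_i-L.$$
As $L\le m\Delta$, we get $z_i=O(y_i/\eta)$. Summing over phases proves the upper bound.

**Lower bound.** Distinct one-token prompts force ratio at least one, so assume $1\le\Delta\le2B$. Draw one-token prompts independently and uniformly from $N=mB+2m\Delta$ possibilities. Any online algorithm misses each with conditional probability at least $m\Delta/N$.

End a round when $mB$ distinct prompts have appeared in it. A round has expected length $N\sum_{j=2m\Delta+1}^N1/j=\Omega(N\lambda)$, so it costs the online algorithm $\Omega(m\Delta\lambda)$ in expectation. An offline plan holding each round's prompts pays at most $2m\Delta$ per round after the first. Taking many rounds proves the claim. ∎

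## C Appendix for Section 4: Load Balancing for Pooled Caches

*Proof of Theorem 4.1.* The case $m=1$ is immediate. Otherwise fix the execution on the roles. This fixes the times and initiators of all $S\le W/\Lambda$ exchanges.

Fix a worker. Let $X$ count the exchanges in which it hosts the initiator, and let $Y$ count those in which it is drawn. Between these events it performs less than $2\Lambda$ work for one role and reloads at most $M$ tokens. Its load is therefore at most $3\Lambda(X+Y+1)$.

Divide the exchanges into at most $3S/m+1$ windows, each containing at most $\lfloor m/2\rfloor$ consecutive exchanges. Whenever the worker hosts the initiator, it receives a uniformly random role. Call this event *good* if that role initiates no later exchange in the window. Given the past, the event is good with probability at least $1/2$. Between two good events in one window the worker must be drawn. So there are at most $3S/m+1+Y$ good events.

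For $t\ge0$, let $r=\lceil9S/m+1+t\rceil$. Since $Y$ is binomial with mean $S/m$, a Chernoff bound gives $\Pr[Y>6S/m+t]\le2^{-t}$. The probability that $X\ge4r$ with at most $r$ good events is at most
$$\Pr[\mathrm{Bin}(4r,1/2)\le r]\le e^{-r/2}.$$
Hence $\Pr[X+Y>5r]\le2e^{-t/2}$. A union bound over workers and integration in $t$ prove the first claim.

Since $\mathrm{OPT}_{\rm mk}\ge(\mathrm{OPT}+\sum_ja_j)/m$, any upper bound for misses transfers to makespan. For the converse, take all $a_j=0$. Applying the first claim to the offline optimum gives $\mathrm{OPT}_{\rm mk}=O(\mathrm{OPT}/m+B\log(2m))$. Total misses are at most $m$ times the makespan, so a $\rho$-competitive makespan algorithm is $O(\rho)$-competitive for misses. ∎

## D Appendix for Section 5: Routing without a Spare Prompt

Set $\beta=B/L$, $\kappa=\lfloor1/\eta\rfloor$, and $h=3\kappa^2$. Hidden constants in this appendix may depend on $\eta$.

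### D.1 Documents and Codes

A *document* of integer weight $\sigma\ge1$ is a path of $L-1$ tokens from the root, with $\sigma L-(L-1)$ leaves attached to its end. It has $\sigma L$ tokens. Different documents share no tokens.

A configuration *covers* a collection of documents if each of their leaves is held by some worker. Link a worker to a document if it holds one of the document's leaves. The connected components of this bipartite graph are *clusters*.

**Lemma D.1.** Suppose a configuration covers documents of total weight $m\beta$. Then every cluster with $j$ workers has weight exactly $j\beta$, and $j\le\kappa$.

*Proof.* A cluster with $d$ documents has at least $j+d-1$ links, each requiring a copy of a document's path. Its weight $\sigma$ therefore satisfies
$$\sigma L+(j-1)(L-1)\le j(B+\Delta).$$
As $\Delta<L-1$, this gives $\sigma L\le jB+\Delta$, and hence $\sigma\le j\beta$. Summing over clusters forces equality everywhere. Then $(j-1)(L-1)\le j\Delta\le j(1-\eta)(L-1)$, so $j\le1/\eta$. ∎

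A set of binary words *shatters* a set of coordinates if it realizes every pattern on them. Sauer's lemma [20] states that, for $1\le d\le N$, a subset of $\{0,1\}^N$ that shatters no set of more than $d$ coordinates has at most $(eN/d)^d$ elements.

**Lemma D.2.** There is $\gamma>0$ such that, for every large even $n$, there are a 16-regular multigraph on $n$ vertices, a proper edge coloring $\chi:E\to[16]$, and integers $t_v\in[0,136]$ for which
$$\mathcal C=\Big\{x\in\{0,1\}^E:\ \sum_{e\ni v}\chi(e)x_e=t_v\text{ for all }v\Big\}$$
has minimum Hamming distance at least $\gamma n$ and shatters at least $\gamma n$ edges.

*Proof.* Take 16 independent uniform perfect matchings, one per color. Fix a set of $s\le\gamma n$ vertices and expose their partners one at a time. There are at most $16s$ exposures, each landing in the set with conditional probability at most $2s/n$. So the probability that some set of size $s$ spans at least $3s/2$ edges is at most
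$$(en/s)^s\,2^{16s}\,(2s/n)^{3s/2}\le4^{-s}$$
for small $\gamma$. These bounds sum to less than one. Fix a graph with no such set.

Consider the edges on which two codewords differ. At each vertex they touch, a signed sum of distinct positive colors vanishes, which requires at least three terms. These edges thus touch more than $\gamma n$ vertices, and there are more than $\gamma n$ of them.

There are $2^{8n}$ words and at most $137^n$ vectors $(t_v)$, so some choice gives $|\mathcal C|\ge(256/137)^n$. For small $\gamma$ this exceeds $(8e/\gamma)^{\gamma n}$, and Sauer's lemma applies. ∎

### D.2 Encoding Codewords as Configurations

Take $n\le m/h$. A *slot* is a pair $(v,j)$ with $v$ a vertex and $j\in[h]$. For an edge $e=\{u,v\}$, let $I_e=\{u,v\}\times[h]$.

Let $V$ be the vector space of numbers $\theta_p$, one per slot, and matrices $(g^e_{pq})_{p,q\in I_e}$, one per edge, satisfying
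$$\sum_{j=1}^h\theta_{(v,j)}=0\quad\text{for all }v,
\qquad
\sum_qg^e_{qp}-\sum_qg^e_{pq}=\chi(e)\theta_p\quad\text{for all }e\text{ and }p\in I_e. \tag{2}$$
As free coordinates, take all $\theta_{(v,j)}$ with $j<h$, and all matrix entries except the off-diagonal entries of one fixed row $p_0$ in each matrix. The equation at $q\ne p_0$ determines $g^e_{p_0q}$, and the equation at $p_0$ follows by summation. Integer free coordinates give an integer point of $V$.

Let $Q=\lfloor\beta/(128h)\rfloor$. Given an integer point of $V$, create the following documents:

- a *piece* $(e,p,q)$ of weight $Q+g^e_{pq}$, for each $e$ and $p,q\in I_e$;
- an *anchor* for each slot $p=(v,j)$, of weight $\beta-32hQ-\sum_{e\ni v}\sum_qg^e_{pq}-t_v\theta_p$;
- $m-nh$ *fillers* of weight $\beta$.

For $x\in\mathcal C$, give each slot $p$ its anchor and, from each incident edge $e$, the pieces in row $p$ if $x_e=0$ or in column $p$ if $x_e=1$. By (2), every slot receives weight exactly $\beta$. Thus each codeword packs all documents into $m$ caches of size $B$.

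**Choosing the weights.** Draw the free coordinates independently and uniformly from $[N]$. Here $N=\Theta(\beta)$ is small enough that the random part of every weight is at most $Q/2$ in absolute value. Pieces then weigh at least $Q/2\ge\beta/(512h)$, and anchors weigh more than $\beta/2$. A cluster consequently has at most $2\kappa$ anchors and at most $512h\kappa$ documents.

There are $n^{O(1)}$ sets of at most $512h\kappa$ pieces and anchors. The weight of each is an affine function on $V$. If that function is nonconstant, it lies in $\{0,\beta,\dots,\kappa\beta\}$ with probability at most $(\kappa+1)/N$. Provided $\beta\ge n^C$ for a large enough $C=C(\eta)$, we can therefore fix a point at which none of these events occurs.

**Lemma D.3.** For every covering configuration there is $x\in\mathcal C$ such that piece $(e,p,q)$ lies in the cluster of anchor $p$ if $x_e=0$, and in the cluster of anchor $q$ if $x_e=1$.

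*Proof.* Fix a cluster. Let $G$ be the set of slots whose anchors it contains, and let $Y^e_{pq}$ indicate whether it contains piece $(e,p,q)$. By Lemma D.1, its pieces and anchors have total weight in $\{0,\beta,\dots,\kappa\beta\}$. By our choice of weights, the linear part of that total vanishes on all of $V$:
$$\sum_e\sum_{p,q\in I_e}\big(Y^e_{pq}-\mathbf 1[p\in G]\big)g^e_{pq}
=\sum_{(v,j)\in G}t_v\theta_{(v,j)}. \tag{3}$$

Set $\theta=0$ and all matrices but $g^e$ to zero. The coefficients of $g^e$ in (3) are then orthogonal to every matrix whose row sums equal its corresponding column sums. They are therefore a linear combination of those constraints:
$$Y^e_{pq}-\mathbf 1[p\in G]=\psi_q-\psi_p$$
for some numbers $\psi_p$.

For $p,q\notin G$, both $\psi_q-\psi_p$ and its negative are nonnegative. For $p,q\in G$, both are nonpositive. So $\psi$ is constant on $I_e\cap G$ and on $I_e\setminus G$. The latter set is nonempty because $|G|\le2\kappa<h$.

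If $I_e\cap G$ is empty, then $Y^e=0$. Otherwise let $\tau$ be the inside value of $\psi$ minus the outside value. It equals $Y^e_{pq}$ for $p\notin G$ and $q\in G$, so $\tau\in\{0,1\}$. The cluster holds exactly the rows indexed by $G$ if $\tau=0$, and exactly those columns if $\tau=1$.

If one cluster took row $p$ and another took column $q$, both would contain $(e,p,q)$. So all clusters meeting $I_e$ have the same $\tau$, which we call $x_e$.

By (2), identity (3) now reads
$$\sum_{(v,j)\in G}\Big(\sum_{e\ni v}\chi(e)x_e-t_v\Big)\theta_{(v,j)}=0.$$
Given $v$, apply this to the cluster of anchor $(v,1)$. Choose $j$ with $(v,j)\notin G$, and set $\theta_{(v,1)}=1$, $\theta_{(v,j)}=-1$, and all other $\theta_p=0$. This yields the constraint at $v$. Hence $x\in\mathcal C$. ∎

### D.3 The Adversary

*Proof of Theorem 5.1.* Let $n$ be the largest even integer at most $\min\{m/h,\beta^{1/C}\}$. We may assume that $n$ exceeds any given constant, since otherwise the trivial ratio of one suffices for small $\alpha$.

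**Pinning a bit.** To *pin* edge $e$ to $\xi$, do the following for each $p\in I_e$. Remove its current anchor together with row $p$ if $\xi=0$, or column $p$ if $\xi=1$. Replace them by one new anchor of the same total weight.

Lemma D.1 applies to the new collection. So does Lemma D.3, if each new anchor is counted as its original constituents, because that proof uses only the weights of clusters. The resulting codeword has $x_e=\xi$. To see this, choose $p,q\in I_e$ in different clusters and consider which of them contains $(e,p,q)$.

**Requests.** Let $e_1,\dots,e_r$ be shattered edges, where $\gamma n\le r\le8n$. Draw independent fair bits $\xi_1,\dots,\xi_r$. A round has stages $0,\dots,r$. Stage 0 uses the original documents, and stage $i$ additionally pins $e_i$ to $\xi_i$. Each stage sweeps $nB$ times through all leaves of its documents. Repeat the round with independent bits and the same fillers.

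**Offline cost.** Choose a codeword that agrees with all the bits and give each slot one worker. A round costs at most $nhB+2hrB=O(nB)$. The fillers are loaded only once.

**Changing codewords.** Call a stage *settled* if the online algorithm completes a sweep without a miss. At the start of its first such sweep, the configuration covers the documents and determines a codeword $x^i$. An unsettled stage costs at least $nB$.

Suppose stages $i-1$ and $i$ are settled and $x^{i-1}\ne x^i$. The two words differ on at least $\gamma n-32$ edges that share no endpoint with $e_i$. Fix such an edge $e$. It is unpinned, and its pieces and anchors are the same in both stages. We claim that some piece of $e$ has every leaf loaded between the two configurations.

Suppose not. Then each piece of $e$ has a leaf that is never loaded in between, so some worker is linked to that piece in both configurations. By symmetry, assume $x^{i-1}_e=0$ and $x^i_e=1$, and fix $p\in I_e$. For the pieces $(e,p,q)$ with $q\in I_e$, these workers all belong to the old cluster of anchor $p$. There are at most $\kappa$ of them, so their new clusters contain at most $2\kappa^2$ anchors in total. But piece $(e,p,q)$ lies in the new cluster of anchor $q$, so those clusters contain all $2h>2\kappa^2$ anchors of $I_e$. This contradiction proves the claim.

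Every piece has at least $QL/2-L=\Omega(B)$ leaves, and different edges have different pieces. Changing codewords therefore costs $\Omega(nB)$.

**Online cost.** The bit $\xi_i$ is independent of everything through stage $i-1$. So with probability at least $1/2$, either stage $i-1$ is unsettled or $x^{i-1}_{e_i}\ne\xi_i$. In that event, stages $i-1$ and $i$ together cost $\Omega(nB)$. Summing over $i$, a round costs $\Omega(n^2B)$ in expectation.

Over many rounds, the ratio of expected costs is $\Omega(n)$ and any additive constant is negligible. The input distribution does not depend on the algorithm, so the bound applies to randomized algorithms. Theorem 4.1 transfers it to makespan. ∎
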